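\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{\mathsf E}}
\renewcommand{\P}{\operatorname{\mathsf P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\hc}{\mathbin{\boxed{\scriptstyle\mathsf H}}}

\title{Maximal classes of laws closed under the H\"older convolution, with applications to stable laws and free convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider laws with $\E e^{tX}<\infty$ for some $t>0$, and let $Q_X$ be the inverse of the Legendre--Fenchel transform of $\ln\E e^{tX}$. The H\"older convolution adds the functions $Q_X$. We ask when $Q_X+Q_Y$ again comes from a law. For each $r\in(0,2]$, the laws for which $\eta\mapsto Q_X'(\eta^{-r})$ is operator convex are shown to form a maximal class closed under this operation. Two nondegenerate stable laws without positive jumps produce a law if and only if the larger index is at most three times the smaller. For germs at $0$ and laws with two-sided exponential moments, a maximal class is found on which the operation reduces to free additive convolution.
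\end{abstract}

\tableofcontents

\section{Maximal classes of laws closed under the H\"older convolution}

By a \emph{law} we mean the distribution of a real random variable (r.v.) $X$ such that $L_X(t):=\ln\E e^{tX}$ is finite for some $t>0$. We do not distinguish between a r.v.\ and its law. The generalized inverse of $L_X^*(x):=\sup_{t>0}[tx-L_X(t)]$ is
\[
Q_X(u)=\inf_{t>0}\frac{u+L_X(t)}t,\qquad u>0 .
\]
Pinelis \cite{pin} introduced the H\"older convolution
\[
(L_X\hc L_Y)(t):=\inf_{0<a<1}\Big[aL_X\Big(\frac ta\Big)+(1-a)L_Y\Big(\frac t{1-a}\Big)\Big]
\]
and proved that its inverse Legendre--Fenchel transform is $Q_X+Q_Y$. This is an operation on functions. Is it also a convolution of laws?

Call a law $Z$ the \emph{H\"older sum} of $X$ and $Y$ if
\begin{equation}\label{sum}
Q_Z=Q_X+Q_Y\quad\text{on }(0,\infty).
\end{equation}
The functions $zL_Z(1/z)$ and $z(L_X\hc L_Y)(1/z)$ are convex and nonincreasing in $z>0$. So, by convex duality, \eqref{sum} says that $L_Z=L_X\hc L_Y$, except possibly at the right endpoint of the interval where $L_Z$ is finite. Call a class of laws \emph{closed} if any two of its members have a H\"older sum and this sum lies in the class.

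Let $\FF$ be the cone of nonnegative nondecreasing operator convex functions on $(0,\infty)$. Its members are exactly the functions $f(\eta)=c+\eta h(\eta)$, where $c\ge0$ and $h$ is nonnegative and operator monotone \cite[Chapter V]{bhatia}; such an $h$ is also called a complete Bernstein function. For $r>0$ put
\[
\HH_r:=\big\{X\colon\ Q_X'(u)=f(u^{-1/r})\text{ for some }f\in\FF\text{ and all }u>0\big\}.
\]

\begin{theorem}\label{main}
Let $0<r\le2$.
\begin{enumerate}
\item[(a)] If $f\in\FF$ is nonconstant, then each antiderivative of $u\mapsto f(u^{-1/r})$ equals $Q_X$ for exactly one law $X$, and this law is infinitely divisible. Consequently, $\HH_r$ is closed.
\item[(b)] A law that has a H\"older sum with every member of $\HH_r$ belongs to $\HH_r$. In particular, no closed class properly contains $\HH_r$.
\end{enumerate}
\end{theorem}

In (b), neither the given law nor its H\"older sums are assumed to be infinitely divisible.

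For instance, $\HH_2$ contains the normal laws and the laws with Bernstein's function $L(t)=vt^2/(2(1-ct))$, $0<t<1/c$, for which $Q(u)=\sqrt{2vu}+cu$. A nondegenerate stable law of index $\alpha$ without positive jumps has $Q'(u)=au^{-1/\alpha}$ with $a>0$. It lies in $\HH_r$ exactly when $r/2\le\alpha\le r$. Thus the classes $\HH_r$ are pairwise distinct.

For nondegenerate $X$ set $z_X:=1/\sup\{t\colon L_X(t)<\infty\}$ and
\begin{equation}\label{U}
U_X(z):=-\frac d{dz}\big[zL_X(1/z)\big]=tL_X'(t)-L_X(t),\qquad z=1/t>z_X .
\end{equation}
By Proposition~\ref{gen}, $U_X$ is inverse to $Q_X'$. Theorem~\ref{main} rests on three propositions about this function.

\begin{proposition}\label{exist}
Let $c\ge0$, and let $\mu$ be a nonzero measure on $(-\infty,c]$ such that $G(z):=\int\mu(d\theta)/(z-\theta)$ is finite for $z>c$. Then there is an infinitely divisible law $X$ with $z_X\le c$ and $U_X=G^2$ on $(c,\infty)$. If $\mu$ has compact support, then $\E e^{tX}$ is finite for $t$ in a neighborhood of $0$.
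\end{proposition}

\begin{proposition}\label{cont}
Let $I\subseteq\R$ be an open interval and $U$ a function on a right half-line. For each $c\in I$, let $Z_c$ be a nondegenerate law with $U_{Z_c}(z+c)=U(z)$ for all large $z$. Suppose that $\E e^{tZ_c}<\infty$ for $a_c<t<b_c$, where the real numbers $a_c\le0<b_c$ depend continuously on $c$. Then $U'$ continues analytically from large real $z$ to $\bigcup_{c\in I}D_c$, where
\[
D_c:=\Big\{z\in\C\setminus\{-c\}\colon a_c<\Re\frac1{z+c}<b_c\Big\}.
\]
\end{proposition}

\begin{proposition}\label{omit}
Let $U$ be analytic and nonconstant in a simply connected domain $\Omega$. Let $r>0$, and let $F$ be a branch of $U^{-1/r}$ near a point $\omega_1\in\Omega$ with $U(\omega_1)\ne0$. Call a rational function $g$ \emph{admissible} if $g\circ F$ is analytic at $\omega_1$ and, for every small $\varepsilon>0$, some function $U_\varepsilon$ analytic in $\Omega$ satisfies
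\begin{equation}\label{pert}
U_\varepsilon\big(\omega+\varepsilon g(F(\omega))\big)=U(\omega)\quad\text{near }\omega_1 .
\end{equation}
If $g(\eta)=\eta$ is admissible, then $F$ continues analytically to $\Omega$. Moreover, it then omits the value $0$ and all the poles of all admissible functions.
\end{proposition}

Here is how the last two propositions will be used. Adding $cu$ to $Q_X$ translates $U_X$ by $c$, and the strips of analyticity of the resulting moment generating functions reach different parts of the $z$-plane. Together they continue $U_X$ to a large domain. Adding a small term with a pole then creates a branch point in that domain, unless $U_X^{-1/r}$ avoids the pole. This restricts the range of $U_X^{-1/r}$ enough for L\"owner's theorem to apply.

\begin{proof}[Proof of Proposition~\ref{exist}]
Let $\kappa$ be the image of $ds\,\mu(d\theta_1)\mu(d\theta_2)$, $0<s<1$, under the map $(s,\theta_1,\theta_2)\mapsto s\theta_1+(1-s)\theta_2$. Integration in $s$ gives
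\begin{equation}\label{avg}
G(z)^2=\int\frac{\kappa(d\theta)}{(z-\theta)^2},\qquad z>c .
\end{equation}
In particular, $\int(1+\theta^2)^{-1}\kappa(d\theta)<\infty$. Let $\xi$ be a standard exponential r.v., and put
\[
\Pi(dy):=\int_{\theta\ne0}\theta^{-2}\P(\theta\xi\in dy)\,\kappa(d\theta).
\]
This is a L\'evy measure, because $\theta^{-2}\E\min(1,\theta^2\xi^2)\le\min(\theta^{-2},2)$. Let $X$ be infinitely divisible with L\'evy measure $\Pi$ and Gaussian variance $2\kappa(\{0\})$.

The function $\chi(y):=ye^y-e^y+1$ is nonnegative, and $\E\chi(a\xi)=a^2/(1-a)^2$ for $a<1$. Hence, for $0<t<1/c$,
\[
\kappa(\{0\})t^2+\int\chi(ty)\,\Pi(dy)=\int\frac{t^2\kappa(d\theta)}{(1-\theta t)^2}=G(1/t)^2<\infty .
\]
So $L_X(t)<\infty$, and by the L\'evy--Khintchine formula the left-hand side is $tL_X'(t)-L_X(t)$. If $\mu$ has compact support, the same computation applies to small negative $t$.
\end{proof}

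\begin{proof}[Proof of Proposition~\ref{cont}]
The function $m_c(z):=\E\exp\{Z_c/(z+c)\}$ is analytic in $D_c$. With $\ell_c:=m_c'/m_c$, formula \eqref{U} gives
\[
U'(z)=-2\ell_c(z)-(z+c)\ell_c'(z)
\]
for large real $z$. The right-hand side is meromorphic in $D_c$.

Each set $D_c\cap D_{c'}$ is the plane or a right half-plane, with finitely many closed discs centered on $\R$ removed. It is connected, since from any of its points one can move vertically away from $\R$. It also contains all large reals. So the meromorphic continuations agree on the overlaps.

A pole $z_0\in D_c$ of the continuation must be a zero of $m_c$, of some order $n\ge1$. The principal part there is
\[
\frac{n(z_0+c)}{(z-z_0)^2}-\frac n{z-z_0},
\]
which determines $c$. But $z_0\in D_{c'}$ for all $c'$ close to $c$. Hence there are no poles.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{omit}]
Let $g$ be admissible and $A:=g\circ F$. We claim that no continuation of $A$ along a path in $\Omega$ can have the form $(\omega-\omega_0)^{-p}B(\omega)$ around a point $\omega_0\in\Omega$, with $p>0$ and with $B$ analytic and nonzero at $\omega_0$.

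Suppose that one does. Choose $\delta>0$ so that the disc $|\omega-\omega_0|\le2\delta$ lies in $\Omega$, and so that $B$ and $B_1:=pB-(\omega-\omega_0)B'$ are analytic and zero-free on it. We may assume that the path ends on the circle $|\omega-\omega_0|=\delta$. Fix a branch of $\ln B_1$ and let $q:=1/(p+1)$. By Rouch\'e's theorem, for small $\varepsilon$ the equation
\[
\omega-\omega_0=\exp\{q\ln\varepsilon+q\ln B_1(\omega)\}
\]
has a root $\omega_\varepsilon$ with $|\omega_\varepsilon-\omega_0|\asymp\varepsilon^q$. Prolong the path inside the annulus $|\omega_\varepsilon-\omega_0|\le|\omega-\omega_0|\le\delta$ so that it arrives at $\omega_\varepsilon$ with $\ln(\omega-\omega_0)$ equal to $q\ln\varepsilon+q\ln B_1(\omega_\varepsilon)$. Since $A'=-(\omega-\omega_0)^{-p-1}B_1$, we then have $1+\varepsilon A'(\omega_\varepsilon)=0$.

On the annulus, all branches of $A$ satisfy $\varepsilon|A|=O(\varepsilon^q)$ uniformly. On the original path, $\varepsilon|A|=O(\varepsilon)$. So for small $\varepsilon$ the point $\omega+\varepsilon A(\omega)$ stays in $\Omega$, and \eqref{pert} persists along the whole path. Differentiating it gives $U'(\omega_\varepsilon)=0$. Since $\omega_\varepsilon\to\omega_0$ and $\omega_\varepsilon\ne\omega_0$, the function $U$ is constant. This contradiction proves the claim.

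Take $g(\eta)=\eta$. A zero of $U$ of order $n$ can be approached by a path avoiding the other zeros, and it would contradict the claim with $p=n/r$. So $U$ has no zeros, and $F$ continues to a zero-free function on $\Omega$. For any admissible $g$, the function $g\circ F$ is now meromorphic in $\Omega$, and by the claim it has no poles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Write $f(\eta)=c+\eta h(\eta)$ with $h\ne0$, and let $F$ be the inverse of $\eta h(\eta)$. By Lemma~\ref{ando}, $F$ is a complete Bernstein function. So is $F^{r/2}$, because $r\le2$. Its reciprocal is therefore a Stieltjes function \cite[Chapter 7]{ssv}, and it vanishes at $\infty$. Thus Proposition~\ref{exist} applies to $G(z):=F(z-c)^{-r/2}$.

We obtain an infinitely divisible $X$ with $U_X(z)=F(z-c)^{-r}$ for $z>c$, that is, with $Q_X'(u)=f(u^{-1/r})$ for $u>0$. Shifts of $X$ give all the antiderivatives. Uniqueness is part of Proposition~\ref{gen}. By the same proposition, the members of $\HH_r$ with constant $f$ are the point masses, for which $f=0$. Since $\FF$ is a convex cone, $\HH_r$ is closed.

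(b) Let $X$ have a H\"older sum with every member of $\HH_r$. We may assume that $X$ is nondegenerate. The function $f(\eta):=Q_X'(\eta^{-r})$ is continuous, nonnegative and nondecreasing, and we have to show that it is operator convex. Put $c_0:=f(0+)$ and
\[
S:=\C\setminus(-\infty,0],\qquad\Omega:=\{z\in S\colon|z|>c_0\},\qquad\C^+:=\{z\colon\Im z>0\}.
\]
For $\sigma>0$, let $F_\sigma\colon(c_0,\infty)\to(0,\infty)$ be the inverse of $f(\eta)+\sigma\eta$, so that
\begin{equation}\label{inv}
f(F_\sigma(z))+\sigma F_\sigma(z)=z .
\end{equation}

\emph{Step 1: $F_\sigma$ continues to an analytic map of $\Omega$ into $S$.}
Let $g(\eta)$ be either $\eta$ or $\eta^2/(\eta+s)$ with $s>0$; both belong to $\FF$. For $\varepsilon\ge0$ define $U_\varepsilon$ on $(c_0,\infty)$ by
\[
U_\varepsilon\big(f(\eta)+\sigma\eta+\varepsilon g(\eta)\big)=\eta^{-r}.
\]
For $c>0$, part (a) supplies a member of $\HH_r$ corresponding to the function $c+\sigma\eta+\varepsilon g(\eta)$. Let $Z_c$ be its H\"older sum with $X$. By Proposition~\ref{gen}, $z_{Z_c}=c_0+c$ and $U_{Z_c}(z+c)=U_\varepsilon(z)$ for $z>c_0$. In particular, $U_\varepsilon$ is real-analytic with a negative derivative. Hence $F_\sigma=U_0^{-1/r}$ has a positive derivative, and $f$ is real-analytic.

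Apply Proposition~\ref{cont} with $I=(0,\infty)$, $a_c=0$ and $b_c=1/(c_0+c)$. Here
\[
D_c=\{x+iy\colon x>-c,\ (x+c)(x-c_0)+y^2>0\}.
\]
Every point $x+iy\in\Omega$ lies in $D_c$ when $c$ is slightly greater than $\max(0,-x)$. Since $\Omega$ is simply connected, each $U_\varepsilon$ continues analytically to $\Omega$. Identity \eqref{pert} holds with $U=U_0$, $F=F_\sigma$ and any real $\omega_1>c_0$. By Proposition~\ref{omit}, $F_\sigma$ continues to $\Omega$ and omits $0$ and every $-s<0$.

\emph{Step 2: $f$ continues analytically to $S$.}
Let $H_\sigma(z):=F_\sigma(\sigma z)$. The domains $\Omega/\sigma$ increase to $S$ as $\sigma\to\infty$. By \eqref{inv}, $0\le x-H_\sigma(x)\le f(x)/\sigma$ for real $x>c_0/\sigma$. The functions $H_\sigma$ take values in $S$, which is conformally a disc. So, by Vitali's theorem, $H_\sigma(z)\to z$ locally uniformly on $S$.

Let $V_n:=\{e^\zeta\colon|\Re\zeta|<n,\ |\Im\zeta|<\pi-1/n\}$. Fix $n$ and take $\sigma$ large. By Rouch\'e's theorem, for each $\eta\in V_n$ the equation $H_\sigma(z)=\eta$ has exactly one root $z(\eta)$ in $V_{n+1}$, and this root is analytic in $\eta$. By \eqref{inv}, $\sigma(z(\eta)-\eta)=f(\eta)$ for $\eta$ in a real interval. Thus $f$ continues to every $V_n$, and hence to $S$.

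\emph{Step 3: $f$ is operator convex.}
By Steps 1 and 2, identity \eqref{inv} holds throughout $\Omega$, for every $\sigma>0$. So $F_\sigma(z)$ can be a positive number only when $z$ is real. The connected set $F_\sigma(\Omega\cap\C^+)$ therefore misses $\R$. It lies in $\C^+$, because $F_\sigma'>0$ on $(c_0,\infty)$.

The map $j(z):=(z-c_0)^2/z$ takes $\Omega$ conformally onto $S$, and $\Omega\cap\C^+$ onto $\C^+$. Hence $P_\sigma(x):=F_\sigma(j^{-1}(\sigma x))$ is analytic in $S$, is positive on $(0,\infty)$, and maps $\C^+$ into itself. By L\"owner's theorem it is operator monotone on $(0,\infty)$, and therefore operator concave \cite[Chapter V]{bhatia}.

Fix $x>0$ and let $\sigma\to\infty$. Then $j^{-1}(\sigma x)=\sigma x+2c_0+o(1)$ and $P_\sigma(x)\to x$. So \eqref{inv} gives
\[
f(x)=2c_0+\lim_{\sigma\to\infty}\sigma\big(x-P_\sigma(x)\big).
\]
A pointwise limit of operator convex functions is operator convex. Thus $f\in\FF$.
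\end{proof}

The inequality $Q_{X+Y}\le Q_X+Q_Y$ is due to Rio \cite[Lemma 2.1]{rio}, and the identity behind \eqref{sum} to Pinelis \cite{pin}. On the side of $L^*$, the operation is the level sum studied by Seeger and Volle \cite{sv}. The quantity $Q_X(u)$ is also the entropic value-at-risk of Ahmadi-Javid \cite{aj}. We know of no earlier study of the question whether $Q_X+Q_Y$ comes from a law. Theorem~\ref{main} does not assert that the $\HH_r$ are the only maximal closed classes.

\section{Applications to stable laws and free convolution}

The H\"older sum $Z$ of $X$ and $Y$ has a simple meaning. Let $S_n$ and $S_n'$ be distributed as sums of $n$ independent copies of $X$ and of $Y$, respectively. Then, for every real $x$,
\[
\lim_{n\to\infty}\frac1n\ln\sup\P(S_n+S_n'\ge nx)=-L_Z^*(x),
\]
where the supremum is over all couplings of $S_n$ and $S_n'$. Indeed, the upper bound follows from the H\"older and Markov inequalities. For the lower bound, note that $L_Z^*(x)\le u$ is equivalent to $x\le Q_Z(u)$ when $u>0$. In that case $x=x_1+x_2$ with $L_X^*(x_1)\le u$ and $L_Y^*(x_2)\le u$, and it suffices to use the comonotone coupling and Cram\'er's theorem. So a single random walk, with step $Z$, reproduces the worst-case large deviations of the sum of two dependent walks.

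The basic example in \cite{pin} is the H\"older convolution of two power functions with the same exponent. Different exponents lead to pairs of stable laws. Theorem~\ref{main} covers the pairs whose indices differ by a factor of at most $2$, but the exact threshold is larger.

\begin{theorem}\label{stable}
Let $X$ and $Y$ be nondegenerate stable laws without positive jumps, of indices $\alpha$ and $\beta$, where $0<\beta\le\alpha\le2$. They have a H\"older sum if and only if $\alpha\le3\beta$. When it exists, the H\"older sum is infinitely divisible.
\end{theorem}

The proof is in the appendix. In particular, a nondegenerate normal law has a H\"older sum with $Y$ exactly when $\beta\ge2/3$, and no closed class contains all these stable laws.

Suppose next that \eqref{sum} is required only for $u$ in some interval $(0,\delta)$. We then call $Z$ the \emph{local H\"older sum}; it is still unique, by Proposition~\ref{gen}. Let $\mathcal E$ be the set of nondegenerate laws with $\E e^{tX}<\infty$ for all $t$ in a neighborhood of $0$. For $X\in\mathcal E$ with standard deviation $\sigma_X$, the function $w=\sqrt{2U_X(1/t)}=\sigma_Xt+\cdots$ is analytic and invertible at $t=0$. Hence there is a function $R_X$, analytic at $0$, such that for small $w>0$
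\begin{equation}\label{R}
Q_X'\Big(\frac{w^2}2\Big)=\frac{\sigma_X}w+R_X(w),\qquad
Q_X\Big(\frac{w^2}2\Big)=\E X+\sigma_Xw+\int_0^wsR_X(s)\,ds .
\end{equation}

We need some standard facts of free probability \cite{ns}. Let $\nu$ be a compactly supported probability measure. Near $\infty$, its Cauchy transform $G_\nu(z)=\int\nu(d\theta)/(z-\theta)$ has an inverse $1/w+\mathcal R_\nu(w)$, where the $R$-transform $\mathcal R_\nu$ is analytic at $0$. Free convolution $\boxplus$ adds $R$-transforms, and dilation by $a$ turns $\mathcal R_\nu(w)$ into $a\mathcal R_\nu(aw)$. The measure $\nu$ is freely infinitely divisible if $\mathcal R_\nu/n$ is an $R$-transform for every natural $n$. In that case $\tau\mathcal R_\nu$ is the $R$-transform of a compactly supported measure for every $\tau>0$. The functions $c+\varepsilon w/(1-sw)$, with $c,s\in\R$ and $\varepsilon\ge0$, are examples of such $\mathcal R_\nu$.

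Let $\mathcal I$ be the set of compactly supported freely infinitely divisible measures, and put
\[
\HH_\boxplus:=\{X\in\mathcal E\colon R_X=\mathcal R_\nu\text{ for some }\nu\in\mathcal I\}.
\]

\begin{theorem}\label{free}\
\begin{enumerate}
\item[(a)] The map $X\mapsto(\E X,\sigma_X,\nu)$ is a bijection of $\HH_\boxplus$ onto $\R\times(0,\infty)\times\mathcal I$. All members of $\HH_\boxplus$ are classically infinitely divisible. The members with triples $(m_1,\sigma_1,\nu_1)$ and $(m_2,\sigma_2,\nu_2)$ have a local H\"older sum, namely the member with triple
\[
(m_1+m_2,\ \sigma_1+\sigma_2,\ \nu_1\boxplus\nu_2).
\]
\item[(b)] If $X\in\mathcal E$ has a local H\"older sum with every member of $\HH_\boxplus$, then $X\in\HH_\boxplus$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\sigma>0$ and $\nu\in\mathcal I$. Let $\nu_\sigma$ be the dilation by $\sigma$ of the measure with $R$-transform $\mathcal R_\nu/\sigma$, so that $\mathcal R_{\nu_\sigma}(w)=\mathcal R_\nu(\sigma w)$. Proposition~\ref{exist}, with $\mu=\sigma\nu_\sigma/\sqrt2$, gives an infinitely divisible $X\in\mathcal E$ such that
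\[
w:=\sqrt{2U_X(z)}=\sigma G_{\nu_\sigma}(z)
\]
for large $z$. This means that $z=\sigma/w+\mathcal R_\nu(w)$. So $\sigma_X=\sigma$ and $R_X=\mathcal R_\nu$, and a shift adjusts the mean. The remaining assertions follow from \eqref{R} and Proposition~\ref{gen}.

(b) Fix an integer $n>\sigma_X$ and a real $s$. Let $g(\zeta)$ be either $\zeta$ or $1/(\zeta-s)$. For $0\le\varepsilon\le1$, let $F_\varepsilon$ be the inverse near $\infty$ of
\[
\zeta\mapsto n\zeta+R_X(1/\zeta)+\varepsilon g(\zeta).
\]
This map is $n\zeta+O(1)$ or $(n+\varepsilon)\zeta+O(1)$, uniformly in $\varepsilon$. So there is a $K>0$, depending on $n$ and $s$, such that all the $F_\varepsilon$ are analytic and zero-free in $|z|>K$, with a simple pole at $\infty$. Put $U_\varepsilon:=F_\varepsilon^{-2}$.

By (a) and the hypothesis, for each real $c$ there is a law $Z_c$ with $2U_{Z_c}(z+c)=U_\varepsilon(z)$ for large real $z$. The function $U_\varepsilon(z-c)$ is analytic in $|z|>K+|c|$ and is $O(z^{-2})$ at $\infty$. By \eqref{U}, $L_{Z_c}$ therefore continues analytically to the disc $|t|<b_c:=1/(K+|c|)$. By Landau's theorem, stated in the appendix, $\E e^{tZ_c}<\infty$ for $-b_c<t<b_c$.

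Apply Proposition~\ref{cont} with $I=\R$ and $a_c=-b_c$. A nonreal $z$ belongs to $D_{-\Re z}$, and $(K,\infty)\subset D_0$. So every $U_\varepsilon$ continues to $\Omega:=\C\setminus(-\infty,K]$. Proposition~\ref{omit}, with $r=2$, $U=U_0$ and a large real $\omega_1$, shows that $F_0$ continues to $\Omega$ and omits $s$.

The restriction of $F_0$ to $\C^+$ does not depend on $s$, so it omits all real values. As $F_0(z)\sim z/n$, it maps $\C^+$ into itself. Thus $1/(nF_0)$ maps $\C^+$ into $-\C^+$, is analytic near $\infty$, is real for real $z$ of large modulus, and is asymptotic to $1/z$. It is therefore the Cauchy transform of a compactly supported probability measure. The $R$-transform of this measure is $R_X(nw)$. After dilation by $1/n$, we find that $R_X/n$ is an $R$-transform. This holds for all integers $n>\sigma_X$, and so, by taking free convolution powers, for all natural $n$. Hence $X\in\HH_\boxplus$.
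\end{proof}

The correspondence in Theorem~\ref{free} differs from the Bercovici--Pata bijection \cite{bp}, which equates classical and free cumulants. Here the normal laws correspond to $\nu=\delta_0$, and Bernstein's function to $\nu=\delta_c$. The averaging $\mu\mapsto\kappa$ in \eqref{avg} also occurs in the work of Goldstein and Kemp \cite{gk}, where it links the free and classical zero bias transforms.

\appendix
\section{Auxiliary results and the proof of Theorem~\ref{stable}}

We use Landau's theorem \cite[Chapter II, Theorem 5b]{widder} in the following form. Let $\lambda$ be a positive measure such that $\int e^{ty}\lambda(dy)$ is finite on an open interval. If this function continues analytically to a larger real open interval, then the integral is finite there too and equals the continuation.

\begin{proposition}\label{gen}
If $X$ is degenerate, then $Q_X$ is the constant $X$. Otherwise, $U_X$ is real-analytic on $(z_X,\infty)$, with $U_X'<0$ and $U_X(\infty)=0$, and
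\[
Q_X'(U_X(z))=z\quad\text{for }z>z_X,\qquad Q_X'(u)=z_X\quad\text{for }u\ge U_X(z_X+).
\]
In particular, $Q_X'$ is then continuous, with $Q_X'(0+)=\infty$ and $Q_X'(\infty)=z_X$. In both cases, the restriction of $Q_X$ to any interval $(0,\delta)$ determines the law.
\end{proposition}

\begin{proof}
Let $X$ be nondegenerate. With $t=1/z$ we have $U_X'(z)=-t^3L_X''(t)<0$. Dominated convergence gives $L_X(t)\to0$ and $\E tXe^{tX}\to0$ as $t\downarrow0$, so $U_X(\infty)=0$.

Now $Q_X(u)=\inf_{z>z_X}[uz+zL_X(1/z)]$, and the expression in brackets has derivative $u-U_X(z)$. The infimum is attained where $U_X(z)=u$ if there is such a point, and otherwise is approached as $z\downarrow z_X$. This gives the formulas for $Q_X'$.

Finally, the restriction of $Q_X$ determines $U_X(z)$ for large $z$. It therefore determines $L_X(t)=tQ_X(U_X(1/t))-U_X(1/t)$ for small $t>0$, and with it the law.
\end{proof}

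The next lemma goes back to Ando \cite{ando}.

\begin{lemma}\label{ando}
If $h\ne0$ is a complete Bernstein function, then so is the inverse $F$ of $\eta h(\eta)$.
\end{lemma}

\begin{proof}
Complete Bernstein functions are preserved by composition, geometric means, pointwise limits and the map $h\mapsto h^\sharp(\eta):=\eta/h(\eta)$; see \cite[Chapter 7]{ssv}. The value $F(z)$ is the fixed point of $\eta\mapsto\sqrt{zh^\sharp(\eta)}$. Since $h$ and $h^\sharp$ are nondecreasing, this map is a contraction with constant $1/2$ in the variable $\ln\eta$. Hence $F$ is the pointwise limit of the complete Bernstein functions $F_0:=1$, $F_{n+1}(z):=\sqrt{zh^\sharp(F_n(z))}$.
\end{proof}

The following lemma is proved by the usual kernel criterion for ratios of gamma functions; see, e.g., \cite{bck}. It will be combined with squared Bessel functions, which Kadankova, Simon and Wang \cite{ksw} used to construct r.v.'s with moments of Gamma type.

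\begin{lemma}\label{mom}
Let $1<d\le2$ and $\rho=d+1$, and put
\[
N_1(k):=\frac{\Gamma(\rho k+1)\Gamma(k+1)}{\Gamma(dk+1)^2},\qquad
N_2(k):=\frac{\Gamma(\rho k-2)\Gamma(k)^3}{\Gamma(dk-1)\Gamma(dk)\Gamma(2k-1)} .
\]
There are positive r.v.'s $W_1$ and $W_2$ with $\E W_1^k=N_1(k)$ and $\E W_2^k=N_2(k+1)/N_2(1)$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Suppose that $(\ln N)''(k)=\int_0^\infty xe^{-kx}\Lambda(x)\,dx$ for $k\ge k_0$, with $\Lambda\ge0$. Then, for some real $\gamma$ and all $k\ge0$,
\[
\ln\frac{N(k_0+k)}{N(k_0)}=\gamma k+\int_0^\infty(e^{-kx}-1+kx)\,e^{-k_0x}\Lambda(x)\,\frac{dx}x .
\]
This equals $\ln\E W^k$ for a r.v.\ $W$ with $\ln W$ infinitely divisible. So it suffices to find such a $\Lambda$ for $N_1$ with $k_0=0$, and for $N_2$ with $k_0=1$.

By the series for the trigamma function, a factor $\Gamma(Ak+a)$ contributes $\sum_{n\ge0}e^{-(n+a)x/A}$ to $\Lambda(x)$. Fix $x>0$ and write $\psi(A):=1/(e^{x/A}-1)$. The two kernels are
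\begin{align*}
\Lambda_1&=\psi(\rho)+\psi(1)-2\psi(d),\\
\Lambda_2&=\Lambda_1+\big[e^{2x/\rho}+e^{x/\rho}-e^{x/d}-e^{x/2}\big]+\big[1+2\psi(1)-\psi(2)\big].
\end{align*}
We have $\psi'(A)=x^{-1}(y/\sinh y)^2$ with $y=x/(2A)$, so $\psi$ is increasing and convex. Since $(\rho+1)/2\ge d$, it follows that $\Lambda_1\ge0$.

For $1\le d\le2$ we have $2/\rho\ge1/d\ge1/2$ and $3/\rho\ge1/d+1/2$. Thus $(2/\rho,1/\rho)$ weakly majorizes $(1/d,1/2)$, and the first bracket is nonnegative. The second bracket equals $1-1/(e^{x/2}+1)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stable}]
Put $\rho:=\alpha/\beta$ and $d:=\rho-1$. If $\rho\le2$, then both laws belong to $\HH_\alpha$, and Theorem~\ref{main} applies. So assume that $d>1$.

We have $Q_X'(u)+Q_Y'(u)=au^{-1/\alpha}+bu^{-1/\beta}$ with $a,b>0$. Substitute $u=\tau v^\alpha$. After choosing $\tau>0$ suitably and multiplying $X$ and $Y$ by a common positive constant, we may assume that this sum is $v^{-1}+v^{-\rho}$. Let $v(t)$ be the inverse of
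\[
t(v):=\frac{v^\rho}{1+v^d},\qquad v>0 .
\]
By Proposition~\ref{gen}, a law $Z$ is a shift of the H\"older sum if and only if $z_Z=0$ and $U_Z(1/t)=\tau v(t)^\alpha$ for all $t>0$. Equivalently, $L_Z$ is finite on $(0,\infty)$ and
\begin{equation}\label{L2}
L_Z''(t)=\alpha\tau\,v(t)^{\alpha-1}v'(t)/t .
\end{equation}

\emph{Nonexistence for $d>2$.} If $Z$ exists, then $L_Z''$ is meromorphic in $\Re t>0$, and for $v>0$
\begin{equation}\label{par}
t(v)\,t'(v)\,L_Z''(t(v))=\alpha\tau v^{\alpha-1}.
\end{equation}
Move $v$ along the arc $\rho^{1/d}e^{i\vartheta}$, $0\le\vartheta\le\pi/d$. There $\arg t(v)=\vartheta-\operatorname{Arg}(1+e^{-id\vartheta}/\rho)$, and the derivative of this expression in $\vartheta$ is
\[
\Re\frac{vt'(v)}{t(v)}=\Re\frac{\rho+v^d}{1+v^d}=\frac{\rho(1+\rho)(1+\cos(d\vartheta))}{|1+v^d|^2}\ge0 .
\]
So $\arg t(v)$ increases from $0$ to $\pi/d<\pi/2$, and \eqref{par} persists along the arc. At the endpoint $v^d=-\rho$, so $t'$ has a simple zero there. The left-hand side of \eqref{par} thus has a zero or a pole of odd order at the endpoint, whereas the right-hand side is finite and nonzero. This is a contradiction.

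\emph{Existence for $1<d\le2$.} It suffices to show that the right-hand side of \eqref{L2} is completely monotone, that is, of the form $\int_{[0,\infty)}e^{-ty}\lambda(dy)$ with $\lambda\ge0$. Indeed, multiplying by $t$ and integrating over $(0,1)$ then gives $\int\min(1,y^{-2})\lambda(dy)<\infty$. Hence \eqref{L2} holds if $-Z$ is infinitely divisible, with Gaussian variance $\lambda(\{0\})$ and L\'evy measure $y^{-2}\lambda(dy)$ on $(0,\infty)$.

We shall prove that $v'/v$ and $vv'/t$ are completely monotone. The first fact implies that $v^{\alpha-2}=\exp\{-(2-\alpha)\ln v\}$ is completely monotone. The product $v^{\alpha-2}\cdot vv'/t$ is then completely monotone as well, as required.

The ratio $B:=v/t$ satisfies $B=1+t^{-d}B^{-d}$ and tends to $1$ as $t\to\infty$. Also, $tv'/v=1/(\rho-d/B)$. Lagrange inversion \cite[(5.61)]{gkp} gives, for real $q$ and large $t$, the absolutely convergent expansion
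\[
\frac{B^q}{\rho-d/B}=\sum_{k\ge0}\binom{q-dk}kt^{-dk}.
\]
Take $q=0$ and $q=2$, and write the powers of $t$ as Laplace transforms. For large $t$ this yields
\begin{equation}\label{lap}
\frac{v'}v=\int_0^\infty e^{-ty}p_1(y)\,dy,\qquad\frac{vv'}t=1+\int_0^\infty e^{-ty}p_2(y)\,dy,
\end{equation}
where the series
\[
p_1(y):=\sum_{k\ge0}\binom{-dk}k\frac{y^{dk}}{\Gamma(dk+1)},\qquad
p_2(y):=\sum_{k\ge1}\binom{2-dk}k\frac{y^{dk-1}}{\Gamma(dk)}
\]
converge absolutely for all $y>0$. For $k\ge1$,
\[
\binom{-dk}k=(-1)^k\,\frac d\rho\,\frac{\Gamma(\rho k+1)}{k!\,\Gamma(dk+1)},\qquad
\binom{2-dk}k=(-1)^{k-1}\frac{(2-dk)\Gamma(\rho k-2)}{k!\,\Gamma(dk-1)} .
\]
In the notation of Lemma~\ref{mom}, it follows that
\begin{align*}
p_1(y)&=\frac1\rho+\frac d\rho\sum_{k\ge0}N_1(k)\frac{(-y^d)^k}{k!^2},\\
p_2(y)&=y^{d-1}\sum_{k\ge0}N_2(k+1)\Big(2-d-\frac{2k}{k+1}\Big)\frac{(2k)!}{k!^4}(-y^d)^k .
\end{align*}
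Compare these with the classical Bessel series
\begin{gather*}
J_0(2\sqrt x)=\sum_{k\ge0}\frac{(-x)^k}{k!^2},\qquad
J_0(2\sqrt x)^2=\sum_{k\ge0}\frac{(2k)!}{k!^4}(-x)^k,\\
J_1(2\sqrt x)^2=-\sum_{k\ge0}\frac k{k+1}\,\frac{(2k)!}{k!^4}(-x)^k .
\end{gather*}
Lemma~\ref{mom} and Fubini's theorem give
\begin{align*}
p_1(y)&=\frac1\rho\,\E\Big[1+d\,J_0\big(2\sqrt{W_1y^d}\big)\Big],\\
p_2(y)&=N_2(1)\,y^{d-1}\,\E\Big[(2-d)\,J_0\big(2\sqrt{W_2y^d}\big)^2+2J_1\big(2\sqrt{W_2y^d}\big)^2\Big].
\end{align*}
Both are nonnegative, because $d\le2$ and $\min_{\R}J_0=-0.40\ldots>-1/2$. The function $v$ is positive and real-analytic on $(0,\infty)$, so Landau's theorem extends \eqref{lap} to all $t>0$. Thus $v'/v$ and $vv'/t$ are completely monotone.
\end{proof}

\end{document}
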